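\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{\bf A Short Proof of Asymptotic Normality for a Test of Global Covariate Effects in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interactions along the edges of a dynamic network are often described by counting processes with a common baseline intensity. Kreiss, Mammen and Polonik proposed an $L^2$-test of whether this baseline is a parametric function of global covariates, and showed that the statistic is asymptotically normal under the hypothesis and under local alternatives. We give a short proof of their theorem. It works with the single counting process that records all events in the network, and it uses the dependence structure between pairs only to bound one conditional variance. The weak correlation and bounded moment assumptions of the original proof are not needed, and neither is smoothness of the alternatives.
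\end{abstract}

\section{Introduction}
\label{sec:Int}

Interaction data consist of time-stamped events between actors who are linked by a randomly changing network. A common description assigns to every pair of actors a counting process whose intensity is the product of a baseline and a function of pair-specific covariates, see \citet{B08}, \citet{PW13} and \citet{KMP19}. Global covariates such as the weather act on all pairs alike and therefore belong in the baseline. Their estimation is studied in \citet{LJVW24}. \citet{KMP24}, henceforth KMP, test whether they explain the baseline completely. Following \citet{HM93}, they use the $L^2$-distance between a kernel estimator and a smoothed parametric fit, and their main theorem states that this distance is asymptotically normal. All comparisons below refer to the arXiv version of KMP.

For independent observations, limit theorems of this kind go back to \citet{BR73}. \citet{H84} derived them from the martingale central limit theorem, and \citet{CGH91} treat censored data. In the network setting we know of no proof other than that of KMP. It expands the statistic, and then its predictable variation, into sums of stochastic integrals over pairs of actors. The resulting integrands are not predictable. They are handled by two leave-out results of \citet{K21}, which extend a technique of \citet{MN07}. Checking the conditions of these results and bounding the remainders takes twelve lemmas and a long list of moment bounds.

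Our proof avoids this expansion, and it rests on three observations. First, the statistic sees the events only through their sum over all pairs. This is one counting process, and its intensity is uniformly close to a deterministic function. Second, the kernel makes the statistic local in time. The fluctuations of its predictable variation are therefore uncorrelated at lags of more than two bandwidths, whatever the dependence between pairs. Third, the one non-predictable term that remains can be replaced by its conditional expectation given the state of the network a few bandwidths earlier. The cost of this replacement is a conditional variance.

We keep from KMP and \citet{K21} the splitting of the quadratic form into diagonal and off-diagonal parts, and the use of Rebolledo's theorem for the latter. Conditioning on a lagged $\sigma$-field is a familiar device for dependent sequences \citep{M75}, and so is summing covariances over neighbourhoods \citep{CS04}. Beyond basic stochastic calculus we quote only Rebolledo's theorem and Burkholder's inequality. No result of KMP or \citet{K21} is used.

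Section \ref{sec:model} recalls the model and the test. Section \ref{sec:theory} contains the theorem, its assumptions and the main steps of the proof, and Section \ref{sec:conclusion} offers closing comments. The remaining steps are carried out in the supplementary Section \ref{sec:proofs}.

\section{Model Specification and Test Strategy}
\label{sec:model}

There are $n$ actors and $m=\binom n2$ undirected pairs, which we denote by $e$ or $e'$. They are observed on $[0,T]$, and $(\cF_t)=(\cF_t^{\,n})$ is a filtration satisfying the usual conditions. Each pair has a predictable edge indicator $C_{n,e}(t)\in\{0,1\}$, a predictable covariate $X_{n,e}(t)\in\IR^p$ and an event count $N_{n,e}(t)$. The $N_{n,e}$ form a multivariate counting process, so they have no common jumps. Their intensities are
\begin{equation}
\label{eq:mod}
\lambda_{n,e}(t)=C_{n,e}(t)\,\alpha_0(t)\,\Psi(X_{n,e}(t);\beta_0),
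\end{equation}
with a known link $\Psi\geq0$, an unknown $\beta_0\in\IR^q$ and an unknown deterministic baseline $\alpha_0\geq0$. Given deterministic global covariates $Z$ and a known link $\alpha\geq0$, write $\alpha(\theta,t):=\alpha(Z(t);\theta)$. The hypothesis is that $\alpha_0=\alpha(\theta_0,\cdot)$ for some $\theta_0\in\Theta\subseteq\IR^d$. Put
$$N_n:=\sum_eN_{n,e},\qquad \overline\Psi_n(t;\beta):=\sum_eC_{n,e}(t)\Psi(X_{n,e}(t);\beta).$$
Then $N_n$ is a counting process with intensity $\lambda_n:=\alpha_0\overline\Psi_n(\cdot;\beta_0)$. Its martingale is $M_n(t):=N_n(t)-\int_0^t\lambda_n(s)ds$.

Integrals without limits are taken over $[0,T]$. For a kernel $K$, a bandwidth $h=h_n$ and a weight function $w$, let
$$K_{h,t}(s):=\frac1hK\Big(\frac{s-t}h\Big),\qquad \cK b(t):=\int K_{h,t}(s)b(s)ds,\qquad (a,b)_w:=\int a(t)b(t)w(t)dt,$$
and $\|b\|_w^2:=(b,b)_w$. The smoothed Nelson-Aalen estimator \citep{RH83} is
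$$\hat\alpha_n(t;\beta):=\int K_{h,t}(s)\frac{\max_eC_{n,e}(s)}{\overline\Psi_n(s;\beta)}dN_n(s),\qquad 0/0:=0,$$
and the test statistic is
$$T_n:=\big\|\hat\alpha_n(\cdot;\tilde\beta_n)-\cK\alpha(\hat\theta_n,\cdot)\big\|_w^2.$$
In KMP, $\hat\theta_n$ comes from the full likelihood and $\tilde\beta_n$ from the partial likelihood. We use nothing about them except Assumption (P) below.

\section{Main Results}
\label{sec:theory}

We first state the limit theorem, then list its assumptions, and then give the proof.

\subsection{Main Result}
\label{subsec:result}

By Assumptions (VX) and (SP) below, we may write, for any pair $e$,
$$\mu_n(t;\beta):=\IE\big(\Psi(X_{n,e}(t);\beta)\,\big|\,C_{n,e}(t)=1\big),\qquad \IP(C_{n,e}(t)=1)=p_n\pi(t).$$
The effective sample size $N$ and the rate $c_n$ of the alternatives are given by
$$\gamma:=\iint K_{h,t}(s)\frac{w(t)}{\pi(s)}ds\,dt,\qquad N:=\frac{mp_n}{\gamma},\qquad c_n:=(N\sqrt h)^{-1/2}.$$
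Further, let $K^{(2)}:=\frac12\|K\star K\|_2^2$ and
\begin{align*}
f_n(r,s)&:=h\int K_{h,t}(r)K_{h,t}(s)w(t)dt, & v_n(s)&:=\frac{\alpha_0(s)}{\gamma\pi(s)\mu_n(s;\beta_0)},\\
A_n&:=\frac1{N\gamma^2}\int\frac{f_n(r,r)}{\pi(r)^2\mu_n(r;\beta_0)^2}dN_n(r), & B_n&:=4K^{(2)}\int w(s)^2v_n(s)^2ds,\\
\sigma_n^2&:=\frac2h\iint f_n(r,s)^2v_n(r)v_n(s)\,dr\,ds.
\end{align*}

\begin{theorem}
\label{thm:T1}
Let the assumptions of Section \ref{subsec:assumptions} hold. Let $\alpha_0=\alpha(\theta_0,\cdot)+c_n\Delta_n$ in \eqref{eq:mod}, where $\Delta_n$ is measurable and $\sup_n\|\Delta_n\|_\infty<\infty$, and put
$$S_n:=N\sqrt h\Big(T_n-\frac{A_n}{Nh}-\big\|\cK(c_n\Delta_n)\big\|_w^2\Big).$$
\begin{itemize}
\item[(a)] We have $S_n/\sigma_n\overset d\to\mathcal N(0,1)$.
\item[(b)] If the continuity of $\mu_n(\cdot;\beta_0)$ is uniform in $n$, then $S_n/\sqrt{B_n}\overset d\to\mathcal N(0,1)$.
\end{itemize}
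\end{theorem}

\begin{remark}
\label{rem:compare}
Part (b) is Theorem 3.1 of KMP, without their Assumptions (WC) and (BM) and without differentiability of $\Delta_n$. We have made explicit two conditions that their proof also uses. One is that $B_n$ stays away from zero, which is equivalent to the last condition in (C) below. The other is that the continuity of $\mu_n$ is uniform in $n$, which they need for the uniform limit of their functions $\varphi_{n,ij}$. Part (a) does not require this. With $B_n$ as the variance, however, the statement is false without it, see Remark \ref{rem:example}.
\end{remark}

\subsection{Assumptions}
\label{subsec:assumptions}

We keep the labels of KMP and state only those parts of their assumptions that matter here.

\textbf{Assumption (VX):} (Vertex Exchangeability)\\
\emph{Relabelling the actors does not change the law of the array $(C_{n,e},X_{n,e},N_{n,e})_e$.}

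\textbf{Assumption (SP):} (Sparsity)\\
\emph{$\IP(C_{n,e}(t)=1)=p_n\pi(t)$ with $p_n>0$ and a continuous function $\pi\geq1$.}

\textbf{Assumption (KBW):} (Kernel, Bandwidth, Weight)\\
\emph{$K$ is a bounded symmetric probability density on $[-1,1]$. The weight $w\geq0$ is continuous, with compact support in $(0,T)$. Moreover, $\log m/(Nh)\to0$ and $\sqrt h\log m\to0$.}

\textbf{Assumption (C):} (Continuity and Boundedness of the Model)\\
\emph{$\Psi(\cdot;\beta_0)$ and $\alpha(\theta_0,\cdot)$ are bounded, and $\mu_n(\cdot;\beta_0)$ is continuous. For a constant $L_\Psi$ and a function $L_\alpha\in L^2[0,T]$,
$$|\Psi(x;\beta)-\Psi(x;\beta')|\leq L_\Psi\|\beta-\beta'\|,\qquad|\alpha(\theta,t)-\alpha(\theta',t)|\leq L_\alpha(t)\|\theta-\theta'\|.$$
Finally, $\int w(t)^2\alpha(\theta_0,t)^2dt>0$.}

These conditions give $h\to0$, $Nh\to\infty$, $c_n\to0$ and $\gamma\to\int w/\pi>0$. In particular, $mp_n\pi(t)$ is of exact order $N$, uniformly in $t$.

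\textbf{Assumption (P):} (Parametric Estimation)\\
\emph{$(\hat\theta_n,\tilde\beta_n)$ is independent of $(C_{n,e},X_{n,e},N_{n,e})_e$, and $\|\hat\theta_n-\theta_0\|+\|\tilde\beta_n-\beta_0\|=O_P(N^{-1/2})$.}

KMP also allow $Z$ to be random and $\cF_0$-measurable. If $Z$ is then counted among the data in (P) and the bounds in (C) are non-random, our proof applies unchanged, since $v_n$ and $\sigma_n$ are $\cF_0$-measurable.

\textbf{Assumption (B):} (Local Boundedness)\\
\emph{$\mu_n(t;\beta_0)$ is bounded above and away from zero, uniformly in $n$ and $t$.}

\textbf{Assumption (LL):} (Law of Large Numbers)\\
\emph{For every $c>0$,
$$\sup_{t\in[0,T]}\ \sup_{\|\beta-\beta_0\|\leq cN^{-1/2}}\left|\frac{\overline\Psi_n(t;\beta)}{mp_n\pi(t)}-\mu_n(t;\beta)\right|=O_P\left(\sqrt{\frac{\log m}N}\right).$$}

The last two assumptions involve a random distance $d_t^{\,n}$ between pairs. They are used only in Lemma \ref{lem:condvar}.

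\textbf{Assumption (mDep):} (Momentary-$m$-Dependence)\\
\emph{There is $M>0$ with the following property. For all $n$, $e$, $t_0\in[0,T-6h]$ and $r\in[t_0,t_0+6h]$, the vector $(C_{n,e}(r),X_{n,e}(r))$ is conditionally independent, given $\cF_{t_0}$, of the family
$$\Big(\big(C_{n,e'}(r),X_{n,e'}(r)\big)\Ind\big(d_{t_0}^{\,n}(e',e)\geq M\big)\Big)_{e'}.$$}

This is the special case of KMP's assumption that concerns one pair and one time point. The number of active pairs near $e$ is measured by
$$K_M^e:=\sup_{t_0\in[0,T-6h]}\#\big\{e':d_{t_0}^{\,n}(e',e)<M,\ C_{n,e'}(r)=1\text{ for some }r\in[t_0,t_0+6h]\big\}.$$

\textbf{Assumption (H):} (Hubs)\\
\emph{There are $\cF_0$-measurable $D_{n,e}\geq K_M^e$ with $\sup_{e,t}\IE(D_{n,e}\mid C_{n,e}(t)=1)=o(N)$.}

Both hub conditions of KMP imply (H). Their Assumption (NH) says that $K_M^e$ is at most a constant $n_{\rm hub}$, so we take $D_{n,e}=n_{\rm hub}$. Their weaker Assumption (HSR) provides an $\cF_0$-measurable bound $D_{n,e}$ on $K_M^e$ with $D_{n,e}\leq n_{\rm hub}+\kappa_nH^e_{\rm hub}$. Here $H^e_{\rm hub}$ is an indicator and $\kappa_n^3\,\IP(H^e_{\rm hub}=1\mid C_{n,e}(t)=1)=O(1)$ uniformly. In both cases the supremum in (H) is even bounded.

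\subsection{Proof of Theorem \ref{thm:T1}}
\label{subsec:proof}

From now on $n$ is large, and $a\lesssim b$ means that $a$ is at most $b$ times a non-random constant that does not depend on $n$, time or the pair. Lemma \ref{lem:var} shows that $\liminf\sigma_n>0$ and that $\sigma_n^2-B_n\to0$ in the situation of (b). So it suffices to prove (a).

\emph{Step 1: Fixing the estimators.} We may replace $(\hat\theta_n,\tilde\beta_n)$ by a non-random sequence $(\theta_n,\beta_n)$ at distance $O(N^{-1/2})$ from $(\theta_0,\beta_0)$. To see this, fix $x$ and let $F_n(\theta,\beta)$ be the probability that $S_n\leq x\sigma_n$ when $(\theta,\beta)$ is used in place of the estimators. If $F_n$ tends to the normal distribution function $\Phi(x)$ along all such sequences, then it does so uniformly on the balls of radius $cN^{-1/2}$, for every $c$. By (P), it follows that $\IP(S_n\leq x\sigma_n)=\IE F_n(\hat\theta_n,\tilde\beta_n)\to\Phi(x)$.

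\emph{Step 2: Localization.} Write
$$Y_0:=\overline\Psi_n(\cdot;\beta_0),\qquad Y:=\overline\Psi_n(\cdot;\beta_n),\qquad y:=\IE Y_0=N\gamma\pi\mu_n(\cdot;\beta_0).$$
Then $N\lesssim y\lesssim N$ and $v_n=N\alpha_0/y\lesssim1$. By (C), $|\mu_n(t;\beta_n)-\mu_n(t;\beta_0)|\lesssim N^{-1/2}$. Hence (LL) shows that $Y_0/y$ and $Y/y$ are both $1+O_P(\sqrt{\log m/N})$, uniformly in time. The two bandwidth conditions say that this rate is $o(\sqrt h)$ and $o(c_n)$. We can thus choose $\epsilon=\epsilon_n$ with
\begin{equation}
\label{eq:eps}
\sqrt{\log m/N}=o(\epsilon),\qquad\epsilon=o(\sqrt h),\qquad\epsilon=o(c_n).
\end{equation}
The indicator $J:=\Ind(|Y_0/y-1|\leq\epsilon,\ |Y/y-1|\leq\epsilon)$ is predictable, and the event $\Omega_n:=\{J\equiv1\text{ on }[0,T]\}$ has probability tending to one. Define
$$\ell:=\sqrt N\,\frac JY,\qquad L(t):=\int_0^t\ell\,dM_n,\qquad V:=\ell^2\lambda_n=Jv_n\frac{Y_0\,y}{Y^2}.$$
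Then $L$ is a square integrable martingale with $d\langle L\rangle=V\,dt$, and
\begin{equation}
\label{eq:L}
0\leq\ell\lesssim N^{-1/2}\ \text{ and }\ 0\leq V\lesssim1\ \text{ everywhere},\qquad|V-v_n|\lesssim\epsilon\ \text{ on }\Omega_n.
\end{equation}

\emph{Step 3: Decomposition.} On $\Omega_n$ we have $dN_n/Y=N^{-1/2}dL+\alpha_0(Y_0/Y)\,dt$, and at all times some edge is present. Therefore $\hat\alpha_n(\cdot;\beta_n)-\cK\alpha(\theta_n,\cdot)=I+\cK(c_n\Delta_n+g)$ on $\Omega_n$, where
$$I(t):=N^{-1/2}\int K_{h,t}(s)dL(s),\qquad g:=\alpha(\theta_0,\cdot)-\alpha(\theta_n,\cdot)+\alpha_0J\,\frac{Y_0-Y}Y.$$
Since $N\sqrt h=c_n^{-2}$, squaring gives, on $\Omega_n$,
$$N\sqrt h\,T_n=N\sqrt h\,\|I\|_w^2+2N\sqrt h\,\big(I,\cK(c_n\Delta_n+g)\big)_w+\big\|\cK(\Delta_n+g/c_n)\big\|_w^2.$$
By (C) and \eqref{eq:eps}, $\|g\|_2\lesssim\epsilon=o(c_n)$. As $\|\cK b\|_2\leq\|b\|_2$ by Young's inequality, the last term equals $\|\cK\Delta_n\|_w^2+o(1)$. The middle term is $o_P(1)$ by Proposition \ref{prop:cross}. Thus
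$$S_n=N\sqrt h\,\|I\|_w^2-h^{-1/2}A_n+o_P(1),$$
and Proposition \ref{prop:quad} completes the proof. \qed

\section{Conclusion}
\label{sec:conclusion}

The normal limit of $T_n$ is produced by a single martingale, and it needs from the network only that the total intensity concentrates. Local dependence between pairs enters solely because $\beta_0$ is estimated. If $\beta_0$ is known, then $Y=Y_0$, Lemma \ref{lem:condvar} is trivial, and (mDep) and (H) can be dropped as well. In general they can be replaced by any condition that yields the bound in that lemma. Like KMP, we have assumed that the parameters are estimated from independent data. Removing this assumption would require a replacement for Step 1.

\bigskip
\begin{center}
\textbf{\Large Supplement}
\end{center}

\section{Proofs}
\label{sec:proofs}

We use the notation of Section \ref{subsec:proof}. In particular, $(\theta_n,\beta_n)$ is non-random.

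\subsection{Prerequisites}

The function $f_n$ is symmetric, and it is continuous because translation is continuous in $L^2$. It satisfies
\begin{equation}
\label{eq:f}
0\leq f_n(r,s)\lesssim\Ind(|r-s|\leq2h).
\end{equation}
Since $L$ has finite variation, integrals with respect to $L$ are pathwise integrals and Fubini's theorem applies to them. For bounded predictable $a$, \eqref{eq:L} gives
\begin{equation}
\label{eq:iso}
\IE\Big(\int a\,dL\Big)^2=\IE\int a^2V\,dt\lesssim\IE\|a\|_2^2.
\end{equation}
Burkholder's inequality states that $\IE U(T)^4\lesssim\IE[U]_T^2$ for a martingale $U$ with $U(0)=0$ and quadratic variation $[U]$, with a universal constant \citep[Theorem IV.48]{P05}. We also need the theorem of \citet{R80}, in the following special case of Theorem II.5.1 in \citet{ABGK93}.

\begin{theorem}
\label{thm:Rebolledo}
Let $a_n$ be predictable and locally bounded. If $\int a_n^2\lambda_n\,dt\overset\IP\to1$ and $\int a_n^2\Ind(|a_n|>\eta)\lambda_n\,dt\overset\IP\to0$ for every $\eta>0$, then $\int a_n\,dM_n\overset d\to\mathcal N(0,1)$.
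\end{theorem}

\subsection{Details for the Proof of Theorem \ref{thm:T1}}

\begin{proposition}
\label{prop:quad}
$\sigma_n^{-1}\big(N\sqrt h\,\|I\|_w^2-h^{-1/2}A_n\big)\overset d\to\mathcal N(0,1)$.
\end{proposition}

\begin{proof}
Let $k(r,s):=2h^{-1/2}f_n(r,s)\Ind(s<r)$ and $H(r):=\int k(r,s)dL(s)$. The process $H$ is adapted and left-continuous with right limits, hence predictable and locally bounded. Separating the diagonal gives
$$N\sqrt h\,\|I\|_w^2=h^{-1/2}\iint f_n(r,s)dL(s)dL(r)=h^{-1/2}\int f_n(r,r)\ell(r)^2dN_n(r)+\int H\,dL.$$
We have $A_n=N\int f_n(r,r)y(r)^{-2}dN_n(r)\geq0$, so $\IE A_n\lesssim1$. On $\Omega_n$, $\ell^2=Ny^{-2}(1+O(\epsilon))$. By \eqref{eq:eps}, the diagonal term is therefore $h^{-1/2}A_n+o_P(1)$. It remains to apply Theorem \ref{thm:Rebolledo} with $a_n=H\ell/\sigma_n$. Recall that $\liminf\sigma_n>0$.

\emph{Fourth moment.} For fixed $r$, $H(r)$ is the terminal value of the martingale $U_r(t):=\int_0^tk(r,s)dL(s)$. By \eqref{eq:f} and \eqref{eq:L},
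$$G(r):=\langle U_r\rangle_T=\int k(r,s)^2V(s)ds\lesssim1,\qquad[U_r]_T=G(r)+\int k(r,s)^2\ell(s)dL(s).$$
Burkholder's inequality and \eqref{eq:iso} yield
\begin{equation}
\label{eq:four}
\IE H(r)^4\lesssim1+\frac1N\int k(r,s)^4ds\lesssim1+\frac1{Nh}\lesssim1.
\end{equation}

\emph{Lindeberg condition.} By \eqref{eq:L} and \eqref{eq:four},
$$\int a_n^2\Ind(|a_n|>\eta)\lambda_n\,dr\leq\frac1{\eta^2\sigma_n^4}\int H^4\ell^2V\,dr=O_P(N^{-1}).$$

\emph{Predictable variation.} We have to show that $\int H^2V\,dr=\sigma_n^2+o_P(1)$. The variable $R(r):=H(r)^2-G(r)$ is $\cF_r$-measurable, and $\IE R(r)^2\lesssim1$ by \eqref{eq:four}. It is the terminal value of the martingale $U_r^2-\langle U_r\rangle$, which vanishes before time $r-2h$ by \eqref{eq:f}. For $r'<r-2h$ we thus have $\IE(R(r)\mid\cF_{r'})=0$. Hence
$$\IE\Big(\int Rv_n\,dr\Big)^2=\iint_{|r-r'|\leq2h}\IE\big(R(r)v_n(r)R(r')v_n(r')\big)dr\,dr'\lesssim h.$$
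We use this in the second equality below, and $|V-v_n|\lesssim\epsilon$ on $\Omega_n$ in the first and third:
\begin{align*}
\int H^2V\,dr&=\int H^2v_n\,dr+o_P(1)=\int Gv_n\,dr+o_P(1)\\
&=\iint k(r,s)^2v_n(s)v_n(r)\,ds\,dr+o_P(1).
\end{align*}
The double integral equals $\sigma_n^2$ by the symmetry of $f_n$.
\end{proof}

\begin{proposition}
\label{prop:cross}
Let $\Lambda(b):=N\sqrt h\,(I,\cK b)_w$. Then $\Lambda(c_n\Delta_n+g)=o_P(1)$.
\end{proposition}

\begin{proof}
Since $w$ has compact support in $(0,T)$, $\Lambda(b)$ depends only on the values of $b$ on $\mathbb T_h:=[2h,T-4h]$. We therefore set all functions $b$ to zero outside $\mathbb T_h$. We bound $\Lambda(b)$ in two ways.

By \eqref{eq:iso}, $\IE\|I\|_w^2\lesssim(Nh)^{-1}$. For arbitrary random $b$, the Cauchy-Schwarz inequality thus gives
\begin{equation}
\label{eq:crude}
|\Lambda(b)|\leq O_P(\sqrt N)\,\|b\|_2.
\end{equation}
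On the other hand, Fubini's theorem gives
$$\Lambda(b)=\sqrt{Nh}\int b^\circ(s)dL(s),\qquad b^\circ(s):=\cK(w\cK b)(s)=\frac1h\int f_n(r,s)b(r)dr.$$
Here $b^\circ$ is continuous and $\|b^\circ\|_2\lesssim\|b\|_2$. If $b^\circ$ is adapted and $\|b\|_2\lesssim c_n$, then \eqref{eq:iso} applies and
\begin{equation}
\label{eq:fine}
\IE\Lambda(b)^2\lesssim Nhc_n^2=\sqrt h\to0.
\end{equation}

We now split $c_n\Delta_n+g$ into one part for each bound. For $r\in\mathbb T_h$ let $\tau(r):=h(\lfloor r/h\rfloor-2)$, so that $\tau(r)\in[0,T-6h]$ and $2h\leq r-\tau(r)<3h$. Define
$$\rho:=\frac{Y_0-Y}y,\qquad\rho^*(r):=\IE\big(\rho(r)\mid\cF_{\tau(r)}\big),\qquad\bar\rho:=\max\big(-2\epsilon,\min(\rho^*,2\epsilon)\big).$$
On each of the finitely many intervals where $\tau$ has a constant value $t_0$, we take a $\mathcal B\otimes\cF_{t_0}$-measurable version of $\rho^*$. On $\mathbb T_h$ we have $c_n\Delta_n+g=b_1+b_2$ with
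$$b_1:=c_n\Delta_n+\alpha(\theta_0,\cdot)-\alpha(\theta_n,\cdot)+\alpha_0\bar\rho,\qquad b_2:=\alpha_0\Big(J\,\frac{Y_0-Y}Y-\bar\rho\Big).$$
By (C) and \eqref{eq:eps}, $\|b_1\|_2\lesssim c_n$. By \eqref{eq:f}, $b_1^\circ(s)$ involves $b_1(r)$ only for $r\leq s+2h$, and then $\tau(r)\leq s$. So $b_1^\circ$ is adapted, and $\Lambda(b_1)=o_P(1)$ by \eqref{eq:fine}.

On $\Omega_n$ we have $|\rho|\leq2\epsilon$. Hence $|\rho-\bar\rho|\leq|\rho-\rho^*|$ and $(Y_0-Y)/Y=\rho\,y/Y=\rho+O(\epsilon^2)$, which gives
$$|b_2|\lesssim|\rho-\rho^*|+\epsilon^2.$$
By \eqref{eq:eps}, $\epsilon^2=o(\sqrt h\,c_n)=o(N^{-1/2})$. By Lemma \ref{lem:condvar}, $\IE\int_{\mathbb T_h}(\rho-\rho^*)^2dr=o(N^{-1})$. Thus $\|b_2\|_2=o_P(N^{-1/2})$, and $\Lambda(b_2)=o_P(1)$ by \eqref{eq:crude}.
\end{proof}

\subsection{Supporting Lemmas}

\begin{lemma}
\label{lem:condvar}
Let $\rho=(Y_0-Y)/y$. Then $\IE\Var(\rho(r)\mid\cF_{t_0})=o(N^{-1})$, uniformly in $t_0\in[0,T-6h]$ and $r\in[t_0,t_0+6h]$.
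\end{lemma}

\begin{lemma}
\label{lem:var}
We have $\liminf\sigma_n>0$. If the functions $\mu_n(\cdot;\beta_0)$ are equicontinuous, then $\sigma_n^2-B_n\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:condvar}]
We have $\rho(r)=\sum_e\xi_e$, where
$$\xi_e:=\frac{C_{n,e}(r)}{y(r)}\big(\Psi(X_{n,e}(r);\beta_0)-\Psi(X_{n,e}(r);\beta_n)\big).$$
By (C), $|\xi_e|\leq\delta\,C_{n,e}(r)$ for a non-random $\delta\lesssim N^{-3/2}$. Let $\zeta_e:=\sum_{e'}\xi_{e'}\Ind(d_{t_0}^{\,n}(e',e)<M)$. Then $|\zeta_e|\leq\delta K_M^e\leq\delta D_{n,e}$. The remainder $\rho(r)-\zeta_e$ is a function of the family in (mDep), so it is conditionally independent of $\xi_e$ given $\cF_{t_0}$. As $D_{n,e}$ is $\cF_{t_0}$-measurable,
$$\Var(\rho(r)\mid\cF_{t_0})=\sum_e\Cov(\xi_e,\zeta_e\mid\cF_{t_0})\leq2\delta^2\sum_e\IE\big(D_{n,e}C_{n,e}(r)\mid\cF_{t_0}\big).$$
By (H), the expectation of the right-hand side is $\delta^2\,mp_n\pi(r)\,o(N)=o(N^{-1})$.
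\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Extend $w$, $\alpha_0$ and $v_n$ by zero outside $[0,T]$, and put $Q_n(u):=2h^{-1}\iint f_n(r,s)^2u(r)u(s)\,dr\,ds$, so that $\sigma_n^2=Q_n(v_n)$. Since $w$ is uniformly continuous and $K$ is symmetric,
$$f_n(s+hx,s)=\int_{-1}^1K(z)K(z+x)w(s-hz)dz=w(s)(K\star K)(x)+o(1)$$
uniformly in $s$ and $x$. For uniformly bounded $u_n$ vanishing outside $[0,T]$, the substitution $r=s+hx$ gives
\begin{equation}
\label{eq:Q}
Q_n(u_n)=2\int_{-2}^2(K\star K)(x)^2\int w(s)^2u_n(s)u_n(s+hx)\,ds\,dx+o(1).
\end{equation}
Therefore $Q_n(u_n)=4K^{(2)}\int w^2u_n^2\,ds+o(1)$ whenever
\begin{equation}
\label{eq:shift}
\sup_{|x|\leq2}\int|u_n(s+hx)-u_n(s)|ds\to0.
\end{equation}
This holds for $u_n=\alpha_0$, because $\alpha_0\to\alpha(\theta_0,\cdot)$ uniformly and translation is continuous in $L^1$. As $\alpha_0\lesssim v_n$, we obtain $\sigma_n^2\gtrsim Q_n(\alpha_0)\to4K^{(2)}\int w(s)^2\alpha(\theta_0,s)^2ds>0$. If the $\mu_n(\cdot;\beta_0)$ are equicontinuous, then the functions $1/(\gamma\pi\mu_n(\cdot;\beta_0))$ are uniformly bounded and equicontinuous on $[0,T]$. So \eqref{eq:shift} also holds for $u_n=v_n$, which gives $\sigma_n^2=B_n+o(1)$.
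\end{proof}

\begin{remark}
\label{rem:example}
Uniformity in $n$ cannot be omitted from Theorem \ref{thm:T1}(b), even for independent Poisson processes on the complete graph. Take $C_{n,e}\equiv1$, $h=m^{-1/5}$, $\alpha_0\equiv\alpha\equiv1$, $X_{n,e}(t)=t/h^2$ and $\Psi(x;\beta)=(1+\frac12\sin x)^{-1}$. The links do not depend on the parameters, so we may take $(\hat\theta_n,\tilde\beta_n)=(\theta_0,\beta_0)$. All assumptions of Section \ref{subsec:assumptions} hold with the discrete distance and $M=1$. So do (WC) and (BM) of KMP, when the last condition of (BM) is read for $(i_1,j_1)\neq(i_2,j_2)$, as in the sum that it serves to bound. Here $\gamma v_n(t)=1+\frac12\sin(t/h^2)$. The Riemann-Lebesgue lemma and \eqref{eq:Q} give
$$\gamma^2\sigma_n^2\to4K^{(2)}\int w^2\,ds,\qquad\gamma^2B_n\to\frac98\cdot4K^{(2)}\int w^2\,ds.$$
By part (a), $S_n/\sqrt{B_n}$ converges to $\mathcal N(0,8/9)$.
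\end{remark}

\end{document}
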